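# A Short Proof of a Semi-Local Convergence Theorem for the Noor–Waseem Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, Jaiswal, Saxena and Argyros gave a semi-local convergence theorem for the Noor–Waseem method in Banach spaces. It assumes Lipschitz conditions on the first derivative and one of two criteria for a scalar majorizing sequence. We give a short, self-contained proof with the same sequence, ball and error bounds, under either criterion. The hypotheses force the product of the Lipschitz constant and the bound on the first Newton step to be less than $1/3$. A single estimate for one step of the method then gives the conclusions. The argument uses no recurrent polynomials, and it closes a gap in the published proof.

**Keywords:** Noor–Waseem method; Banach space; majorizing sequence; semi-local convergence

**MSC:** 47J25; 49M15; 65J15

## 1. Introduction

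Let $T_1,T_2$ be nonzero Banach spaces, let $B\subseteq T_1$ be open, and let $G:B\to T_2$ be Fréchet differentiable. To approximate a solution $\chi^*$ of

$$G(x)=0, \tag{1}$$

the method of Noor and Waseem [1] starts from $x_0\in B$ and computes

$$y_t=x_t-G'(x_t)^{-1}G(x_t),\qquad x_{t+1}=x_t-4\Big[3G'\Big(\frac{2x_t+y_t}{3}\Big)+G'(y_t)\Big]^{-1}G(x_t). \tag{2}$$

Its third order was obtained in [1] from Taylor expansions, and in [3] from assumptions on two derivatives. A unified local and semi-local analysis of a class of methods appears in [4]. Semi-local results for the related midpoint method, for twice differentiable operators, are given in [5,6].

The closest work is that of Argyros, Jaiswal, Saxena and Argyros [2], whose Theorem 1 treats method (2) using conditions on $G'$ alone. Their proof, the only one we know of, builds the operator estimates to match the scalar recursion term by term. It handles the second of their two convergence criteria through three families of recurrent polynomials and a limit function.

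We prove the same theorem by using the recursion only through lower bounds. These show that $\kappa\Omega<1/3$, where $\kappa$ is the Lipschitz constant and $\Omega$ bounds the first Newton step. It follows that the quantity

$$\|x_t-x_0\|+2\|y_t-x_t\|$$

never increases, and that every operator to be inverted is, after normalization, within $2/3$ of the identity. The center-Lipschitz condition is then not needed. This also avoids the estimate at which the proof in [2] has a gap (Remark 1). The second criterion is reduced to the first by one comparison with a geometric series.

The general devices are classical. Controlling the iterates by nested balls whose radius is twice the Newton step goes back to Kantorovich [7], and the passage from a majorizing sequence to convergence is as in Ortega [8]. Ferreira and Svaiter [9] simplified the proof of Kantorovich's theorem by using invariant sets and the normalization $G'(x_0)=I$, and we work in the same spirit. The scalar sequence, the hypotheses and the statement of the theorem are due to [2]. No result of that paper is used.

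Section 2 treats the scalar sequence and Section 3 proves the theorem. Two examples are given in Section 4, and Section 5 concludes.

## 2. Majorizing Sequences

Fix $\kappa_0,\kappa,\kappa_1>0$ and $\Omega\ge0$. The sequences of [2] start from $u_0=0$, $v_0=\Omega$. Write

$$s_t=v_t-u_t,\quad r_t=u_{t+1}-v_t,\quad D_t=1-\frac{\kappa_0}{6}(u_t+2v_t),\quad E_t=1-\kappa_0u_{t+1}.$$

In this notation their recursion is

$$r_t=\frac{2\kappa s_t^2}{D_t},\qquad s_{t+1}=\frac{\frac{\kappa}{2}(s_t+r_t)^2+\kappa_1r_t}{E_t}. \tag{3}$$

We consider two criteria.

**(C1)** $D_t>0$ and $E_t>0$ for every $t\ge0$.

**(C2)** There is $\alpha\in(0,1)$ such that

$$12\kappa(1-\alpha)=\kappa_0\alpha(5\alpha-2),\qquad 2\kappa_0\Omega\le1-\alpha,\qquad s_1\le\alpha\Omega .$$

Criterion (C1) is the hypothesis of [2, Lemma 1]. Criterion (C2) is part of the hypothesis of [2, Lemma 3]: the equation says that $\alpha$ is a zero of the polynomial $q_1$ of that paper, and the two inequalities are contained in its condition (7). The other hypotheses of that lemma will not be needed.

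**Lemma 1.** *Criterion (C2) implies criterion (C1).*

**Proof.** Since $5\alpha-2\le3$, we have $\kappa\Omega\le\kappa_0\Omega\alpha/(4(1-\alpha))\le\alpha/8$. Hence, in turn,

$$D_0\ge\frac{5+\alpha}{6}\ge\max\Big\{\alpha,\frac56\Big\},\qquad r_0\le\frac{\Omega}{4},\qquad E_0\ge1-\frac58(1-\alpha)\ge\alpha .$$

We show by induction that

$$D_t>0,\qquad E_t>0,\qquad 0\le r_t\le\tfrac14\alpha^t\Omega,\qquad 0\le s_{t+1}\le\alpha^{t+1}\Omega .$$

Assume this for all indices less than $t$, and put $\lambda=\alpha^t$, so that $0\le s_t\le\lambda s_0$. For $j<t$, both $u_{j+1}-u_j=s_j+r_j$ and $v_{j+1}-v_j=r_j+s_{j+1}$ lie in $[0,\frac54\alpha^j\Omega]$. Moreover, $\kappa_0\Omega\sum_{j<t}\alpha^j\le(1-\lambda)/2$. Therefore

$$0\le D_0-D_t\le\tfrac5{16}(1-\lambda)\le\tfrac38(1-\lambda)D_0. \tag{4}$$

Thus $D_t\ge\lambda D_0>0$, and

$$0\le r_t\le\lambda^2\frac{D_0}{D_t}\,r_0\le\lambda r_0\le\tfrac14\lambda\Omega. \tag{5}$$

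The same geometric sum, shifted by one index, now gives

$$E_0-E_t=\kappa_0\sum_{j=1}^t(s_j+r_j)\le\tfrac58\alpha(1-\lambda)\le\tfrac58(1-\lambda)E_0. \tag{6}$$

So $E_t>0$. Since $\frac38+\frac58=1$, estimates (4) and (6) yield $D_tE_t\ge\lambda D_0E_0$. Finally, (3), (5) and $D_t\le D_0$ give

$$0\le s_{t+1}\le\lambda^2\frac{D_0E_0}{D_tE_t}\,s_1\le\lambda s_1\le\alpha^{t+1}\Omega .\qquad\square$$

The next lemma contains everything that we shall use about the recursion.

**Lemma 2.** *Suppose that (C1) holds. Then $0\le u_t\le v_t\le u_{t+1}<1/\kappa_0$, so $\{u_t\}$ has a limit $u^*$. If also $\kappa_1\ge1$, then*

$$r_t\ge2\kappa s_t^2,\qquad s_{t+1}\ge\tfrac52\kappa s_t^2,\qquad \kappa\Omega<\tfrac13. \tag{7}$$

**Proof.** The denominators in (3) are positive, so all $r_t$ and $s_t$ are nonnegative. This proves the first assertion and shows that $D_t,E_t\le1$. If $\kappa_1\ge1$, it follows that

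$$r_t\ge2\kappa s_t^2,\qquad s_{t+1}\ge\frac\kappa2(s_t+r_t)^2+r_t\ge\frac52\kappa s_t^2 .$$

If $\kappa s_t\ge1/3$, these inequalities give $r_t\ge\frac23s_t$ and $s_{t+1}\ge(\frac{25}{54}+\frac23)s_t\ge s_t$. Thus $\kappa\Omega\ge1/3$ would imply $\kappa s_t\ge1/3$ for all $t$. This contradicts $s_t\le u_{t+1}-u_t\to0$. $\square$

## 3. Semilocal Convergence

Open and closed balls are denoted by $U(x,R)$ and $U[x,R]$. Put $B_1=U(x_0,1/\kappa_0)\cap B$. The hypotheses are those of [2], with the second alternative in (h4) weakened as explained above.

**(h1)** $G'(x_0)$ has a bounded inverse, and $\|G'(x_0)^{-1}G(x_0)\|\le\Omega$.

**(h2)** $\|G'(x_0)^{-1}(G'(z)-G'(x_0))\|\le\kappa_0\|z-x_0\|$ for $z\in B$.

**(h3)** $\|G'(x_0)^{-1}(G'(z)-G'(z'))\|\le\kappa\|z-z'\|$ and $\|G'(x_0)^{-1}G'(z)\|\le\kappa_1$ for $z,z'\in B_1$.

**(h4)** (C1) or (C2) holds.

**(h5)** $U[x_0,u^*]\subset B$.

Under (h1), set $F=G'(x_0)^{-1}G$. Replacing $G$ by $F$ changes neither the solutions of (1) nor the iterates (2), and $F'(x_0)=I$. We use the Banach lemma in the following form: if $\|I-L\|\le1-c$ with $c>0$, then $L$ is invertible and $\|L^{-1}\|\le1/c$.

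**Lemma 3.** *Assume (h1). Let $x\in B$ be a point at which $F'(x)$ is invertible, and put*

$$y=x-F'(x)^{-1}F(x),\quad \rho=\|x-x_0\|,\quad a=\|y-x\|,\quad \omega=\min\{a/5,\;2\kappa a^2\}.$$

*Suppose that $\kappa(\rho+2a)\le2/3$, that $U[x_0,\rho+a+\omega]\subset B$, and that $F'$ is $\kappa$-Lipschitz on this ball. Then the next iterates $x^+,y^+$ of method (2) are well defined, and*

$$\|x^+-y\|\le\omega,\qquad \|F(x^+)\|\le\kappa a^2,\qquad \|y^+-x^+\|\le\min\Big\{\frac{2a}5,\;\frac52\kappa a^2\Big\}. \tag{8}$$

**Proof.** Put $\delta=\kappa a$. Then $\delta\le\frac13$ and $1-\kappa\rho\ge\frac13+2\delta$. The operator

$$M=\tfrac34F'\Big(\frac{2x+y}3\Big)+\tfrac14F'(y)$$

satisfies $\|M-F'(x)\|\le\kappa(\frac34\cdot\frac a3+\frac a4)=\delta/2$. Hence

$$1-\|I-M\|\ge1-\kappa\rho-\tfrac12\delta\ge\tfrac13+\tfrac32\delta\ge\max\{\tfrac13,\tfrac52\delta\}.$$

So $M$ is invertible, and $x^+=x-M^{-1}F(x)$ is defined. From $F(x)=-F'(x)(y-x)$ we get $x^+-y=M^{-1}(F'(x)-M)(y-x)$. Therefore

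$$w:=\|x^+-y\|\le\frac{\delta a/2}{\frac13+\frac32\delta}\le\min\Big\{\frac a5,\;\frac32\delta a\Big\}\le\omega .$$

In particular, $x^+$ lies in the given ball, and $\|x^+-x\|\le a+w\le6a/5$.

Let $z_\theta=(1-\theta)x+\theta x^+$. Since $F(x)+M(x^+-x)=0$,

$$F(x^+)=\int_0^1\big(F'(z_\theta)-M\big)(x^+-x)\,d\theta .$$

For every point $z$ of the segment $[x,y]$, convexity of the norm gives

$$\int_0^1\|z_\theta-z\|\,d\theta\le\frac{\|x-z\|+\|x^+-z\|}{2}\le\frac{\|x-z\|+\|z-y\|+w}{2}=\frac{a+w}{2}.$$

As $M$ is a convex combination of values of $F'$ on that segment, we obtain

$$\|F(x^+)\|\le\frac\kappa2(a+w)^2\le\frac{18}{25}\delta a\le\kappa a^2 .$$

Finally,

$$1-\|I-F'(x^+)\|\ge1-\kappa\rho-\tfrac65\delta\ge\tfrac13+\tfrac45\delta\ge\max\{\tfrac13,\tfrac95\delta\}.$$

Thus $F'(x^+)$ is invertible, $y^+$ is defined, and

$$\|y^+-x^+\|\le\frac{\frac{18}{25}\delta a}{\frac13+\frac45\delta}\le\min\Big\{\frac{2a}5,\;\frac{54}{25}\delta a\Big\}.$$

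This proves (8), because $54/25<5/2$. $\square$

We can now prove [2, Theorem 1].

**Theorem 1.** *Under (h1)–(h5), the iterates of method (2) are well defined and belong to $U[x_0,u^*]$. The sequence $\{x_t\}$ converges to a solution $\chi^*\in U[x_0,u^*]$ of (1), and for every $t\ge0$,*

$$\|y_t-x_t\|\le v_t-u_t,\qquad \|x_{t+1}-y_t\|\le u_{t+1}-v_t,\qquad \|\chi^*-x_t\|\le u^*-u_t. \tag{9}$$

**Proof.** By Lemma 1, criterion (C1) holds. Taking $z=x_0$ in (h3) gives $\kappa_1\ge1$, so (7) holds as well. Put $\rho_t=\|x_t-x_0\|$ and $a_t=\|y_t-x_t\|$. We show by induction that $x_t,y_t$ are defined and

$$\rho_t\le u_t,\qquad a_t\le s_t,\qquad \rho_t+2a_t\le2\Omega. \tag{10}$$

For $t=0$ this is (h1). Assume (10) at index $t$. By (7),

$$\kappa(\rho_t+2a_t)<\tfrac23,\qquad \rho_t+a_t+2\kappa a_t^2\le u_t+s_t+r_t=u_{t+1}.$$

The ball $U[x_0,u_{t+1}]$ lies in $B_1$, by (h5) and $u_{t+1}<1/\kappa_0$. So Lemma 3 applies at $x_t$. Together with (7), it gives

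$$\|x_{t+1}-y_t\|\le2\kappa s_t^2\le r_t,\qquad a_{t+1}\le\tfrac52\kappa s_t^2\le s_{t+1},$$

$$\rho_{t+1}+2a_{t+1}\le\rho_t+\tfrac65a_t+\tfrac45a_t\le2\Omega .$$

Also $\rho_{t+1}\le u_t+s_t+r_t=u_{t+1}$. This completes the induction. It proves the first two bounds in (9) and shows that $x_t,y_t\in U[x_0,u^*]$.

Adding those two bounds gives $\|x_{t+1}-x_t\|\le u_{t+1}-u_t$. Hence $\{x_t\}$ is a Cauchy sequence, and its limit $\chi^*$ satisfies $\|\chi^*-x_t\|\le u^*-u_t$. In particular, $\chi^*\in U[x_0,u^*]\subset B$. By (8), $\|F(x_{t+1})\|\le\kappa s_t^2\to0$, and continuity gives $G(\chi^*)=0$. $\square$

**Remark 1.** The proof in [2] bounds the inverse in the second substep by means of (h2). In the calculation before estimate (24) of that paper, the weight $3$ of the interior node is dropped. With the weight retained, (h2) gives $\|I-M\|\le\kappa_0(u_t+v_t)/2$, and the resulting bound is

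$$\|x_{t+1}-y_t\|\le\frac{\kappa s_t^2}{2-\kappa_0(u_t+v_t)}. \tag{11}$$

For $s_t>0$, the right side is at most $r_t$ exactly when $\kappa_0(11u_t+10v_t)\le18$. This does not follow from (C1), as Example 1 shows, so correcting the constant is not enough. The proof above does not use (h2), and it establishes the theorem with the recursion (3) unchanged.

Lemma 3 also gives a criterion that involves no scalar sequence, provided that the Lipschitz condition holds on the ball of radius $2\Omega$.

**Corollary 1.** *Assume (h1) and $\kappa\Omega\le1/3$. Suppose that $U[x_0,2\Omega]\subset B$ and that $F'$ is $\kappa$-Lipschitz on this ball. Then method (2) is well defined and converges to a solution $\chi^*\in U[x_0,2\Omega]$ of (1), with*

$$\|\chi^*-x_t\|\le2\|y_t-x_t\|\le2(2/5)^t\,\Omega .$$

**Proof.** The inequality $\rho_t+2a_t\le2\Omega$ now suffices to apply Lemma 3, and it is preserved as before. Thus $a_{t+1}\le\frac25a_t$ and $\|x_{t+1}-x_t\|\le\frac65a_t$. Summing the geometric series gives convergence and the bound. The second estimate in (8) gives $G(\chi^*)=0$. $\square$

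## 4. Numerical Examples

**Example 1.** Take $\kappa_0=\kappa_1=1$, $\kappa=10^{-4}$ and $\Omega=0.9$. As long as $s_t\le0.9$ and $v_t\le0.91$, the recursion (3) gives

$$D_t\ge\tfrac12,\qquad r_t\le4\kappa s_t^2\le0.0004\,s_t,\qquad E_t\ge\tfrac1{20},\qquad s_{t+1}\le100\kappa s_t^2\le0.01\,s_t .$$

Summing, $v_{t+1}\le0.9+0.0104\cdot0.9/0.99<0.91$. By induction, these bounds hold for all $t$, so (C1) is satisfied. However, for $t\ge1$ we have $s_t>0$ and $11u_t+10v_t\ge18.9$. The right side of (11) therefore exceeds $r_t$ at every step after the first.

**Example 2.** Let $G(x)=x^3-5/8$ on $\mathbb R$, a member of the cubic family considered in [2], and let $x_0=1$. Then $\Omega=1/8$ and $F'(x)=x^2$. On $U[1,1/4]$ we may take $\kappa=5/2$, so $\kappa\Omega=5/16$ and Corollary 1 applies. The first step gives $y_0=7/8$ and $x_1=145/169$. The error bound is $2|y_1-x_1|\approx0.00598$, and the actual error is approximately $0.00300$.

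## 5. Conclusions

Under either convergence criterion of [2], the hypotheses of the semi-local theorem imply $\kappa\Omega<1/3$. The theorem then follows, with its original error bounds, from Lemma 3 and one induction.

Lemma 3 uses only that $M$ is a convex combination of operators $F'(x+\theta_i(y-x))$, with $\theta_i\in[0,1]$ of weighted mean at most $1/2$. Theorem 1 and Corollary 1 therefore hold, under the same hypotheses, for every second substep of this form. This includes the midpoint and trapezoidal variants of Newton's method.
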